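\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,geometry,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\tA}{\tilde A}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Smallest outer approximations and the limits of the hybrid method without extrapolation step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A hybrid method for a variational inequality with a monotone $L$-Lipschitz mapping $A$ projects the starting point onto convex sets known to contain the solutions. We ask for the smallest such set that finitely many values $Az_i$ can certify. Suppose that the Hilbert space is infinite-dimensional, the feasible set is polyhedral, and the values come from a globally monotone mapping with Lipschitz constant below $L$. Then the answer is the set of feasible $w$ with $\ip{Az_i}{w-z_i}\le0$ for all $i$: the Lipschitz condition gives no further cut. The proof constructs a mapping with the same values and a distant zero. With this construction we find the step size range of the Malitsky--Semenov scheme over all valid choices of sets. In dimension at least two, some choice converges on all problems if and only if $\la L<1$. The original sets, analysed for $\la L<1/2$, attain this range. For bounded feasible sets the exact condition is $\la L\le1$. Finally, in dimension at least three, no valid sets built from the iterates alone extend the scheme to monotone inclusions, whatever the step size.
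\end{abstract}

\section{Introduction}\label{intro}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A\colon H\to H$. We study the problem of finding $x^*\in C$ with
\begin{equation}\label{vip}
\ip{Ax^*}{x-x^*}\ge0\quad\forall x\in C.
\end{equation}
A number $L>0$ is given, and the standing assumptions are:
\begin{itemize}
\item[(C1)] the set $S$ of solutions of \eqref{vip} is not empty;
\item[(C2)] $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y\in C$;
\item[(C3)] $\n{Ax-Ay}\le L\n{x-y}$ for all $x,y\in C$.
\end{itemize}

Malitsky and Semenov \cite{ms} considered the scheme
\begin{equation}\label{scheme}
\begin{cases}
x_0,z_0\in C,\\
z_{n+1}=P_C(x_n-\la Az_n),\\
x_{n+1}=P_{D_n}x_0,
\end{cases}
\end{equation}
in which $P$ stands for the metric projection. They found sets $D_n\supseteq S$ for which $x_n\to P_Sx_0$ whenever $0<\la<1/(2L)$. Thus a new choice of sets made the extrapolation step of earlier hybrid methods unnecessary. Our question is how much more can be gained by choosing the sets.

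By a \emph{rule} we mean any map that assigns a nonempty closed convex set $D_n$ to
\[
C,\ L,\ \la,\qquad x_0,\dots,x_n,\qquad z_0,\dots,z_{n+1},\qquad Az_0,\dots,Az_{n+1}.
\]
Its memory, its cost and the shape of its sets are not restricted. A rule is \emph{valid on $C$} if $P_Sx_0\in D_n$ for all $n$, all starting points and all $A$ satisfying (C1)--(C3). This is weaker than the usual requirement $S\subseteq D_n$. A valid rule is \emph{convergent on $C$} if, in addition, $x_n\to P_Sx_0$ in all these cases. Without validity $x_{n+1}$ could be any point and \eqref{scheme} would not be an outer approximation method; we make no claim about such schemes.

By (C2), every solution lies in the set
\begin{equation}\label{M}
M_n=\{w\in C\colon \ip{Az_i}{w-z_i}\le0,\ \ i=0,\dots,n\}.
\end{equation}
Condition (C3) excludes many more points. For $C=H$, for instance, it excludes the open ball of radius $\n{Az_i}/L$ around each $z_i$. Our main result is that this information disappears on passing to the convex hull, provided that $C$ contains a line orthogonal to the data and the data come from a monotone mapping on $H$ with Lipschitz constant below $L$. In that case $M_n$ is the smallest convex set guaranteed to contain $S$ (Theorems \ref{plant} and \ref{hull}).

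We then obtain the following description of what \eqref{scheme} can achieve.
\begin{itemize}
\item If $\dim H\ge2$, a convergent rule exists on every $C$ if and only if $\la L<1$. The sets of \cite{ms} work in this whole range (Theorems \ref{lower} and \ref{conv}).
\item If $\dim H\ge2$, a convergent rule exists on every bounded $C$ if and only if $\la L\le1$. We reach the endpoint with new half-spaces (Theorems \ref{lower} and \ref{endpoint}).
\item If $\dim H\ge3$ and $P_C$ is replaced by the resolvent of an arbitrary maximal monotone operator, then no valid rule that sees only the iterates is convergent, for any $\la>0$ (Theorem \ref{incl}).
\end{itemize}

\section{Relation to the previous work}

Outer approximation methods of this kind go back to Haugazeau \cite{haug} and were developed in \cite{ss,bc01,nt03}. Nadezhkina and Takahashi \cite{nt06} and Censor, Gibali and Reich \cite{cgr} applied them to \eqref{vip} with $\la<1/L$. Their methods evaluate $A$ twice per iteration, at $x_n$ and at $P_C(x_n-\la Ax_n)$, as does the hybrid form of Tseng's method \cite{tseng} described in \cite{ms}. The method of Malitsky and Semenov evaluates it once. Put
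\begin{equation}\label{Q}
Q_n=\{w\in H\colon \ip{x_n-w}{x_0-x_n}\ge0\}.
\end{equation}

\begin{algorithm}[Malitsky and Semenov]\label{algms}
Fix $k>0$ and run \eqref{scheme} with $D_n=C_n\cap Q_n$, where $C_0=H$ and, for $n\ge1$,
\begin{multline*}
C_n=\bigl\{w\in H\colon \n{z_{n+1}-w}^2\le\n{x_n-w}^2+k\n{x_n-x_{n-1}}^2\\
-(1-\tfrac1k-\la L)\n{z_{n+1}-z_n}^2+\la L\n{z_n-z_{n-1}}^2\bigr\}.
\end{multline*}
\end{algorithm}

Convergence is proved in \cite{ms} under the condition $2\la L+1/k<1$, and Hieu \cite{hieu} extended the approach to equilibrium problems. Note that these sets involve neither $C$ nor the values of $A$.

Sharp parameter ranges have recently been obtained for other methods with one evaluation per iteration: by Shehu \cite{shehu} for forward-reflected-backward splitting, and by Soe, Tam and Vetrivel \cite{stv} for the golden ratio algorithm. Each of their counterexamples concerns a specified recursion, whereas ours apply to all valid rules at once. Combettes \cite{comb} derives a wide range of methods from half-spaces attached to points of the graph of a monotone operator, as in \eqref{M}. Theorem \ref{hull} is a converse: under its assumptions every convex outer approximation follows from these half-spaces.

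The obstacle to such a converse is that monotone Lipschitz mappings have no Kirszbraun-type theorem. Ryu, Taylor, Bergeling and Giselsson \cite{rtbg} showed that finite data satisfying (C2) and (C3) pairwise may have no extension with both properties. So we cannot append a zero to the data and check inequalities; the whole mapping has to be built. Our construction combines the homogenization used by Andersen and Ye \cite{ay} for complementarity problems with a Yosida regularization in one variable. The half-spaces for $\la L=1$ borrow the idea of Baillon's ergodic theorem \cite{baillon}, together with Zarantonello's inequality for nonexpansive mappings \cite{zar}.

\section{Preliminaries}

The first two lemmas are standard; see \cite{bc,ms}.

\begin{lemma}\label{proj}
Let $D\subseteq H$ be nonempty, closed and convex, and let $x,x'\in H$. Then
\begin{itemize}
\item[i)] $\ip{x-P_Dx}{y-P_Dx}\le0$ for all $y\in D$;
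\item[ii)] $\n{P_Dx-P_Dx'}^2+\n{(x-P_Dx)-(x'-P_Dx')}^2\le\n{x-x'}^2$.
\end{itemize}
\end{lemma}

\begin{lemma}[Minty]\label{minty}
Under (C2) and (C3), a point $w\in C$ belongs to $S$ if and only if $\ip{Ay}{y-w}\ge0$ for all $y\in C$. In particular, $S$ is closed and convex.
\end{lemma}

We also need the basic properties of Haugazeau's step (cf.\ \cite{bc01}), in a form that asks for only one good cluster point.

\begin{lemma}\label{haug}
Let $S\ne\emptyset$ and $C_n\supseteq S$ be closed convex sets, and let $x_{n+1}=P_{C_n\cap Q_n}x_0$ with $Q_n$ as in \eqref{Q}. Then $S\subseteq Q_n$ for all $n$, the sequence $(x_n)$ is bounded, and $x_{n+1}-x_n\to0$. If some weak cluster point of $(x_n)$ lies in $S$, then $x_n\to P_Sx_0$.
\end{lemma}

\begin{proof}
We have $Q_0=H$, and $S\subseteq Q_n$ implies $S\subseteq C_n\cap Q_n\subseteq Q_{n+1}$ by Lemma \ref{proj}. Every $w\in Q_n$ satisfies
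\begin{equation}\label{pyth}
\n{w-x_n}^2\le\n{w-x_0}^2-\n{x_n-x_0}^2.
\end{equation}
The choices $w=x_{n+1}$ and $w=P_Sx_0$ show that $\n{x_n-x_0}$ increases to a limit $r\le\n{P_Sx_0-x_0}$ and that $x_{n+1}-x_n\to0$. If a weak cluster point lies in $S$, weak lower semicontinuity of the norm gives $r=\n{P_Sx_0-x_0}$. Then \eqref{pyth} with $w=P_Sx_0$ yields the last claim.
\end{proof}

\section{The smallest outer approximation}

In this section $E$ is a real Hilbert space, $0\le L'<L$ and $R>0$. We put
\[
\mu=\frac{L-L'}4,\qquad \ell=L'+2\mu,\qquad \varepsilon=\frac{\mu}{4L},\qquad R_1=2R\exp(1/\varepsilon),\qquad K=3LR_1 .
\]
First we change a given mapping far from the origin, so that its dilations depend on the dilation parameter in a Lipschitz way.

\begin{lemma}\label{cutoff}
Let $A\colon E\to E$ be monotone and $L'$-Lipschitz, with $\n{A0}\le LR$. There is a monotone $\ell$-Lipschitz mapping $G\colon E\to E$ such that $Gz=Az$ for $\n z\le R$, the mapping $G-\mu I$ is bounded, and
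\begin{equation}\label{dil}
\n{\tau G(z/\tau)-\tau'G(z/\tau')}\le K|\tau-\tau'|\qquad\forall z\in E,\ \ \tau,\tau'>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the ball $\n z\le R$. Put $\theta(z)=1$ for $\n z\le2R$ and $\theta(z)=\max\{0,1-\varepsilon\ln(\n z/(2R))\}$ otherwise. Define
\[
Vz=\theta(z)Az-\mu Pz,\qquad G=\mu I+V.
\]
On the ball $\n z\le2R$ we have $G=A+\mu(I-P)$. This mapping is monotone and $\ell$-Lipschitz, and it equals $A$ for $\n z\le R$.

Let $2R\le\n z\le\n{z'}$. Then $\n{Az}\le2L\n z$ and $|\theta(z')-\theta(z)|\le\varepsilon\n{z'-z}/\n z$. At such points $P$ is one half of the projection onto the ball of radius $2R$, so $\n{Pz'-Pz}\le\frac12\n{z'-z}$. Hence
\[
Gz'-Gz=\theta(z')(Az'-Az)+\mu(z'-z)+r,
\]
where $r=(\theta(z')-\theta(z))Az-\mu(Pz'-Pz)$ satisfies
\[
\n r\le(2L\varepsilon+\mu/2)\n{z'-z}=\mu\n{z'-z}.
\]
So the monotonicity and $\ell$-Lipschitz inequalities hold for this pair too. For points on different sides of the sphere $\n z=2R$, split the segment between them at the sphere and apply the inequalities to the two pieces.

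The mapping $V$ is $L$-Lipschitz because $\ell+\mu<L$, and $Vz=-\mu Rz/\n z$ for $\n z\ge R_1$. Therefore $\n{Vz}\le2LR_1$ on $E$. For $\tau'<\tau$, the vector on the left of \eqref{dil} equals
\[
(\tau-\tau')V(z/\tau)+\tau'\bigl(V(z/\tau)-V(z/\tau')\bigr).
\]
The second term vanishes if $\n z\ge\tau R_1$. Otherwise its norm is at most $L\n z(\tau-\tau')/\tau\le LR_1(\tau-\tau')$. This proves \eqref{dil}.
\end{proof}

Next we homogenize $G$. Fix $\gamma\ge0$ and put
\[
f(z,\tau)=\gamma\tau-\ip{G(z/\tau)}{z}\qquad(z\in E,\ \tau>0).
\]
Let $\Gamma$ consist of all quadruples $(z,\tau,u,p)\in E\times[0,1]\times E\times\R$ of the following three kinds:
\begin{itemize}
\item[(a)] $\tau=0$, \ $z=u=0$, \ $p\le0$;
\item[(b)] $0<\tau<1$, \ $u=\tau G(z/\tau)$, \ $p=f(z,\tau)$;
\item[(c)] $\tau=1$, \ $u=Gz$, \ $p\ge f(z,1)$.
\end{itemize}
For two quadruples we write $\Delta z=z-z'$, $\Delta\tau=\tau-\tau'$, and so on.

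\begin{lemma}\label{graph}
Any two elements of $\Gamma$ satisfy
\begin{align}
\ip{\Delta u}{\Delta z}+\Delta p\,\Delta\tau&\ge\gamma(\Delta\tau)^2,\label{gmon}\\
\n{\Delta u}&\le\ell\n{\Delta z}+K|\Delta\tau|.\label{glip}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $\tau,\tau'>0$, $p=f(z,\tau)$ and $p'=f(z',\tau')$. Put $\zeta=z/\tau$ and $\zeta'=z'/\tau'$. Collecting the terms with $G\zeta$ and with $G\zeta'$ gives
\[
\ip{\Delta u}{\Delta z}+\Delta p\,\Delta\tau=\tau\tau'\ip{G\zeta-G\zeta'}{\zeta-\zeta'}+\gamma(\Delta\tau)^2,
\]
and \eqref{gmon} follows. The map $z\mapsto\tau G(z/\tau)$ is $\ell$-Lipschitz, so \eqref{dil} implies \eqref{glip}. Both inequalities extend to the quadruple $(0,0,0,0)$, which is the limit of $(0,\tau,\tau G0,\gamma\tau)$ as $\tau\to0$. Finally, raising $p$ where $\tau=1$, or lowering it where $\tau=0$, cannot decrease $\Delta p\,\Delta\tau$.
\end{proof}

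We can now prove the extension theorem. It places a zero far above, or far below, a prescribed point $w$. At the same time it keeps the values of $A$ at all points of a ball where monotonicity does not forbid this.

\begin{theorem}\label{plant}
There is a number $T_0>0$, depending only on $L'$, $L$ and $R$, with the following property. Let $A\colon E\to E$ be monotone and $L'$-Lipschitz, let $w\in E$ satisfy $\n{Aw}\le LR$, and let $\gamma\ge0$ and $|T|\ge T_0$. Then there is a monotone $L$-Lipschitz mapping $\tA$ of $E\times\R$ into itself such that
\begin{itemize}
\item[i)] $\tA(z,0)=(Az,0)$ whenever $\n{z-w}\le R$ and $\ip{Az}{z-w}\ge\gamma$;
\item[ii)] $\tA$ vanishes at $x^*=(w,T)$;
\item[iii)] if $\gamma>0$, then $\ip{\tA x}{x-x^*}>0$ for all $x\ne x^*$. Hence $x^*$ is the only solution of the variational inequality for $\tA$ on any closed convex set containing $x^*$.
\end{itemize}
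\end{theorem}

\begin{proof}
Since $\ell<L$, we can choose $c>0$ so large that
\begin{equation}\label{c}
\ell+\frac{1+2\sqrt{2+2c\ell}}{c}\le L.
\end{equation}
Put $T_0=cK$. After a translation of $E$ and, if necessary, a reflection of $\R$, it suffices to treat $w=0$ and $x^*=(0,-T)$ with $T\ge T_0$.

Take $G$ from Lemma \ref{cutoff} and the corresponding set $\Gamma$. For $(z,\tau,u,p)\in\Gamma$ define
\begin{equation}\label{def}
s=T(\tau-1),\qquad q=p/T,\qquad t=s+cq,\qquad \tA(z,t)=(u,q).
\end{equation}

Every point $(z,t)$ arises in this way. Indeed, let $z\ne0$. Since $G-\mu I$ is bounded, $f(z,\tau)\to-\infty$ as $\tau\to0$. By continuity, the quadruples of kinds (b) and (c) produce all real $t$. For $z=0$, kind (a) produces all $t\le-T$, and kinds (b) and (c) produce all $t>-T$.

Consider two quadruples and put $\rho=(\n{\Delta z}^2+(\Delta t)^2)^{1/2}$. As $\Delta s\,\Delta q=\Delta\tau\,\Delta p$, inequality \eqref{gmon} gives
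\begin{equation}\label{tmon}
\ip{\Delta u}{\Delta z}+\Delta q\,\Delta t\ge\gamma(\Delta\tau)^2+c(\Delta q)^2.
\end{equation}
From \eqref{glip} and $T\ge cK$ we get $\n{\Delta u}\le\ell\rho+|\Delta s|/c$. Using \eqref{gmon} once more, we obtain
\[
(\Delta s)^2+c^2(\Delta q)^2=(\Delta t)^2-2c\,\Delta s\,\Delta q
\le\rho^2+2c\rho\n{\Delta u}\le(1+2c\ell)\rho^2+2\rho|\Delta s|,
\]
that is,
\[
(|\Delta s|-\rho)^2+c^2(\Delta q)^2\le(2+2c\ell)\rho^2.
\]
Thus $|\Delta s|\le(1+\sqrt{2+2c\ell})\rho$ and $c|\Delta q|\le\sqrt{2+2c\ell}\,\rho$. By \eqref{c},
\[
\n{\Delta u}+|\Delta q|\le L\rho.
\]
So \eqref{def} defines a single-valued $L$-Lipschitz mapping on $E\times\R$. It is monotone by \eqref{tmon}.

If $\n z\le R$ and $\ip{Az}{z}\ge\gamma$, then $f(z,1)\le0$. Hence $(z,1,Az,0)\in\Gamma$, which gives i). The quadruple $(0,0,0,0)$ gives ii). Comparing an arbitrary quadruple with this one in \eqref{tmon}, we find
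\[
\ip{\tA x}{x-x^*}\ge\gamma\tau^2+cq^2\qquad\text{for } x=(z,t).
\]
If $\gamma>0$, the right side vanishes only for $\tau=q=0$, and then $x=x^*$. This is iii).
\end{proof}

\begin{theorem}\label{hull}
Let $A$ be monotone and $L'$-Lipschitz on $H$, where $L'<L$, and let $z_0,\dots,z_n$ be any points of $C$. Suppose that there is a unit vector $e$, orthogonal to all $z_i$ and all $Az_i$, with $C+\R e=C$. Call a mapping $\tA$ \emph{consistent} if it satisfies (C1)--(C3) and $\tA z_i=Az_i$ for all $i$.
\begin{itemize}
\item[i)] The convex hull of all solutions of \eqref{vip} for all consistent mappings is the set $M_n$ from \eqref{M}.
\item[ii)] Suppose that some point of $C$ satisfies all inequalities in \eqref{M} strictly. Then $M_n$ is already the closed convex hull of the solutions of the uniquely solvable consistent problems.
\end{itemize}
\end{theorem}

Such a vector $e$ always exists if $H$ is infinite-dimensional and $C$ is the whole space or is given by finitely many linear constraints.

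\begin{proof}
The set $M_n$ is closed and convex, and it contains all the solutions in question by Lemma \ref{minty}.

For the converse put $E=e^\perp$ and identify $H$ with $E\times\R$. The restriction of $P_EA$ to $E$ is monotone and $L'$-Lipschitz, and it takes the value $Az_i$ at $z_i$. Let $(w,t)\in M_n$. Then the whole line $\{w\}\times\R$ lies in $M_n$. Apply Theorem \ref{plant} to the restriction, with $R$ large and
\[
\gamma=\min_i\ip{Az_i}{z_i-w}\ge0.
\]
For large $T$, each of the points $(w,t+T)$ and $(w,t-T)$ solves a consistent problem, and $(w,t)$ is their midpoint. This proves i).

If $(w,t)$ satisfies the inequalities strictly, then $\gamma>0$ and both problems are uniquely solvable. Under the assumption of ii) such points are dense in $M_n$, by convexity.
\end{proof}

\begin{remark}
The condition $L'<L$ cannot be dropped. Let $C=H$, $A=LI$, $z_0=v$ and $z_1=-v$, where $\n v=1$. Every consistent mapping equals $LI$ on the segment $[-v,v]$. By Lemma \ref{minty} its solutions lie in the hyperplane $v^\perp$, whereas $M_1$ is the slab $|\ip vw|\le1$.
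\end{remark}

\section{Lower bounds}

A rule cannot distinguish two mappings that agree at $z_0,\dots,z_{n+1}$: by induction, both lead to the same sets $D_0,\dots,D_n$. For a valid rule, $D_n$ therefore contains the solution of every uniquely solvable problem that satisfies (C1)--(C3) and has these values. We use this to keep $x_n$ at the starting point forever.

\begin{theorem}\label{lower}
Let $\dim H\ge2$. In each of the following cases there are starting points and a mapping $A$ satisfying (C1)--(C3) such that every rule valid on $C$ gives
\[
x_n=x_0\notin S\quad\text{for all }n.
\]
\begin{itemize}
\item[i)] $\la L\ge1$ and $C=H$. Here $A$ is the gradient of a strongly convex function.
\item[ii)] $\la L>1$ and $C$ is a suitable ball. Here $A$ is the gradient of a convex function and $z_0=x_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix orthonormal vectors $v,e$ and put $E=e^\perp$, $x_0=0$. For a nondecreasing Lipschitz function $a\colon\R\to\R$ define $A$ by
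\begin{equation}\label{Aa}
\la A(sv+y)=a(s)v+\tfrac12y\qquad(s\in\R,\ y\perp v).
\end{equation}
This mapping is the gradient of a convex function and maps $E$ into $E$. Its Lipschitz constant is $\max\{\operatorname{Lip}a,\frac12\}/\la$. Let $z_0=s_0v$ and $s_{i+1}=-a(s_i)$. In both cases all points $s_iv$ will lie in $C$.

We argue by induction. Assume that $x_0=\dots=x_n=0$, so that $z_i=s_iv$ for $i\le n+1$. It is enough to show that $0\in D_n$.

i) Let $\varphi$ be the odd function with $\varphi(r)=r$ for $0\le r\le2$ and $\varphi(r)=1+r/2$ for $r\ge2$. Take $a(s)=\varphi(s-1)-1$ and $s_0=4$. Then $A$ is strongly monotone and $L$-Lipschitz, $S=\{2v\}$, and
\[
s_i=1+(-1)^i(2+2^{-i}).
\]
We have $s_i>3$ for even $i$ and $s_i<-1$ for odd $i$. Hence
\[
\la\ip{Az_i}{z_i}=-s_is_{i+1}>3\qquad(i\le n+1).
\]
Put $r_n=2+2^{-n-1}$ and replace $\varphi$ on $[-r_n,r_n]$ by its chord, whose slope is less than $1$. Formula \eqref{Aa} now gives a monotone mapping with the same values at $z_0,\dots,z_{n+1}$ and with Lipschitz constant less than $1/\la\le L$. Apply Theorem \ref{plant} to its restriction to $E$, with $w=0$, $\gamma=3/\la$ and $R$ large. It shows that $D_n$ contains $Te$ and $-Te$ for large $T$. Therefore $0\in D_n$.

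ii) Choose $\kappa\in(1,\la L)$ and take $a(s)=\kappa\max\{s,0\}-1$ and $s_0=0$. The sequence $(s_i)$ is
\[
0,\quad 1,\quad 1-\kappa,\quad 1,\quad 1-\kappa,\quad\dots
\]
Let $T_0$ be the number from Theorem \ref{plant} for $L'=\kappa/\la$ and $R=\kappa$. Let $C$ be the closed ball of radius $T_0+\kappa$ about the origin. Then $v/\kappa\in S$, while $0\notin S$ because $A0\ne0$.

For $0<\omega<1$ the point $w=\omega v$ satisfies $\n{Aw}\le LR$, $\n{z_i-w}\le R$ and
\[
\la\ip{Az_i}{z_i-w}=a(s_i)(s_i-\omega)>0\qquad(i\le n+1).
\]
The points $w\pm T_0e$ lie in $C$. By Theorem \ref{plant} with a small $\gamma>0$, they lie in $D_n$. Hence $\omega v\in D_n$, and letting $\omega\to0$ we get $0\in D_n$.
\end{proof}

\begin{remark}
Restoring the extrapolation step does not help in case ii). While $x_n=0$, a method that evaluates $A$ at $x_n$ and $P_C(x_n-\la Ax_n)$ sees only the values at $s_0v$ and $s_1v$. So no valid choice of sets extends such methods to $\la>1/L$ either.

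Alternating long and short steps does not help either. Take the same $A$ with $C=H$, and any steps $\la_n>0$ with $\la_{2j}\ge\la$ for all $j$. Then $s_{2j}\le0$ and $s_{2j+1}\ge1$, and the proof applies with $R$ depending on $n$.
\end{remark}

We turn to the inclusion $0\in Ax+Bx$, where $A$ is monotone and $L$-Lipschitz on $H$, $B$ is maximal monotone, and the solution set $S$ is nonempty. The scheme becomes
\begin{equation}\label{schemeB}
z_{n+1}=(I+\la B)^{-1}(x_n-\la Az_n),\qquad x_{n+1}=P_{D_n}x_0.
\end{equation}
The next theorem shows that sets built from the iterates, as in Algorithm \ref{algms}, have no counterpart here.

\begin{theorem}\label{incl}
Let $\dim H\ge3$ and $\la,L>0$. Consider rules for \eqref{schemeB} that depend only on $\la$, $L$, $x_0,\dots,x_n$ and $z_0,\dots,z_{n+1}$, and that ensure $P_Sx_0\in D_n$ for every inclusion as above. There is a problem with $B=0$, strongly monotone $A$ and $z_0=x_0\notin S$ on which every such rule returns $D_n=H$ for all $n$.
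\end{theorem}

\begin{proof}
Replacing $A,B,L$ by $\la A,\la B,\la L$, we may assume that $\la=1$. Fix orthonormal vectors $v_1,v_2,e$ and a number $\nu$ with $0<2\nu<\min\{1,L\}$. Put $b=2v_1+v_2$, $x_0=z_0=0$, $B=0$ and
\[
Ax=\nu(x-b)+\nu|\ip{x-b}{v_1}|\,v_2-b.
\]
This mapping is $2\nu$-Lipschitz and strongly monotone with modulus $\nu/2$, so it has a unique zero. Also $A0\ne0$, and $A$ maps $E=e^\perp$ into itself.

Assume that $x_0=\dots=x_n=0$. Then $z_{i+1}=-Az_i$ for $i\le n$, which gives
\[
z_i=b-2(-\nu)^iv_1-\nu^iv_2\qquad(i\le n+1).
\]
In particular, $\ip{z_{i+1}-z_i}{v_2}>0$ for $i\le n$.

Identify $H$ with $E\times\R$ and fix $w\in E$. For $T$ with $T^{-2}\le2\nu$, put $\sigma=(L-2\nu)\operatorname{sign}T$ and
\[
\tA(z,t)=\bigl(Az+\sigma tv_2,\ T^{-2}t-\sigma\ip z{v_2}\bigr).
\]
The terms with $\sigma$ form a skew linear operator of norm $L-2\nu$. Hence $\tA$ is strongly monotone and $L$-Lipschitz. Consider the finitely many assignments
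\[
(z_{i+1},0)\mapsto(0,\sigma\ip{z_i}{v_2})\quad(0\le i\le n),\qquad (w,T)\mapsto-\tA(w,T).
\]
For two assignments of the first type, the difference of the values is orthogonal to the difference of the arguments. For the last assignment and the $i$th one, the inner product of these differences is
\[
\sigma T\ip{z_{i+1}-z_i}{v_2}-\ip{Aw}{w-z_{i+1}}-1.
\]
This is positive for all $i\le n$ once $|T|$ is large. The assignments then form a monotone set, and we extend it to a maximal monotone operator $\tilde B$.

The point $(w,T)$ is a zero of $\tA+\tilde B$, and it is the only one by strong monotonicity. Moreover, for $i\le n$,
\[
-\tA(z_i,0)=(z_{i+1},0)+(0,\sigma\ip{z_i}{v_2})\in(I+\tilde B)(z_{i+1},0).
\]
So the pair $\tA,\tilde B$ produces the same iterates up to $z_{n+1}$, and the same set $D_n$. Thus $(w,T)\in D_n$ for all large $T$ of either sign. Since $w$ is arbitrary and $D_n$ is convex, $D_n=H$. Hence $x_{n+1}=0$, and the induction continues.
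\end{proof}

\section{Algorithms and their convergence}

It remains to show that both bounds in Theorem \ref{lower} are exact. For the first one, no new sets are needed.

\begin{theorem}\label{conv}
Assume (C1)--(C3), and let $0<\la<1/L$ and $k>0$. Then the sets of Algorithm \ref{algms} contain $S$, and both $(x_n)$ and $(z_n)$ converge strongly to $P_Sx_0$.
\end{theorem}

\begin{proof}
By \cite[Lemma 6]{ms}, every $w\in S$ satisfies the inequality defining $C_n$. That lemma holds for all $\la>0$ and $k>0$. So Lemma \ref{haug} applies, and $x_{n+1}-x_n\to0$. Since $P_C$ is nonexpansive,
\begin{equation}\label{contr}
\n{z_{n+1}-z_n}\le\n{x_n-x_{n-1}}+\la L\n{z_n-z_{n-1}}.
\end{equation}
As $\la L<1$, it follows that $z_{n+1}-z_n\to0$. Now $x_{n+1}\in C_n$ gives $z_{n+1}-x_{n+1}\to0$. Consequently $(z_n)$ is bounded and
\begin{equation}\label{g}
g_n=x_n-z_{n+1}+\la(Az_{n+1}-Az_n)
\end{equation}
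tends to zero. For $y\in C$, condition (C2) and Lemma \ref{proj} yield
\[
\la\ip{Ay}{y-z_{n+1}}\ge\la\ip{Az_{n+1}}{y-z_{n+1}}\ge\ip{g_n}{y-z_{n+1}}\to0.
\]
By Lemma \ref{minty}, all weak cluster points of $(z_n)$, and hence of $(x_n)$, lie in $S$. Lemma \ref{haug} completes the proof.
\end{proof}

\begin{remark}
The same argument shows that Theorem \ref{incl} depends on the rule not seeing the values of $A$. In \eqref{schemeB} the vector \eqref{g} belongs to $\la(A+B)z_{n+1}$, so $C_n=\{w\colon\ip{g_n}{w-z_{n+1}}\le0\}$ contains $S$. Take $D_n=C_n\cap Q_n$ and $\la L<1$. Inequality \eqref{contr} still holds. Thus the vectors $g_n$ and $x_{n+1}-z_{n+1}$ have a nonpositive inner product and a difference tending to zero, so both tend to zero. Since $A+B$ is maximal monotone, the weak cluster points of $(x_n)$ lie in $S$, and $x_n\to P_Sx_0$.
\end{remark}

For $\la L=1$ the points $z_n$ may oscillate forever, and we pass to averages. Let $C$ have diameter at most $d$. For a list $U=(u_1,\dots,u_m)$ of vectors, denote its mean by $\bar U$ and define $\sigma(U)\ge0$ by
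\begin{equation}\label{var}
\sigma(U)^2=\frac1m\sum_i\n{u_i-\bar U}^2=\frac1{2m^2}\sum_{i,j}\n{u_i-u_j}^2.
\end{equation}
Given $n$ and $1\le m\le n+1$, form the lists $X=(x_i)$, $Z=(z_i)$ and $Y=(z_{i+1})$, where $n-m<i\le n$. Put
\[
\beta_{n,m}=(\sigma(X)+\sigma(Z))^2-\sigma(Y)^2,\qquad
\delta_{n,m}=\n{x_n-\bar X}+\n{\bar Y-\bar Z}+2\sqrt{\beta_{n,m}}.
\]

\begin{algorithm}[Averaged half-spaces]\label{algav}
At step $n$ of \eqref{scheme}, after computing $z_{n+1}$, take the least $m\le n+1$ that minimizes $\delta_{n,m}$. For this $m$ put $\delta_n=\delta_{n,m}$ and $y_n=\bar Y$. Let $D_n=C_n\cap Q_n$, where
\[
C_n=\{w\in H\colon\ip{x_n-y_n}{w-y_n}\le d\,\delta_n\}.
\]
\end{algorithm}

The following lemma shows that the algorithm is well defined, and that $\bar Y$ is an approximate proximal point of $x_n$.

\begin{lemma}\label{aver}
Let (C2) and (C3) hold and $0<\la L\le1$. Then $\beta_{n,m}\ge0$, and for all $y\in C$
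\begin{equation}\label{key}
\ip{x_n-\bar Y}{y-\bar Y}\le\la\ip{A\bar Y}{y-\bar Y}+d\,\delta_{n,m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ and $W$ be the lists of the vectors $u_i=\la Az_i$ and $w_i=x_i-u_i-z_{i+1}$. Since $\la A$ is nonexpansive on $C$ and $\bar Z\in C$,
\[
\sigma(U)^2+\n{\bar U-\la A\bar Z}^2=\frac1m\sum_i\n{u_i-\la A\bar Z}^2\le\sigma(Z)^2.
\]
By Lemma \ref{proj} ii) and \eqref{var},
\[
\sigma(Y)^2+\sigma(W)^2\le\sigma(X-U)^2\le(\sigma(X)+\sigma(U))^2.
\]
Adding these inequalities and using $\sigma(U)\le\sigma(Z)$, we obtain
\[
\sigma(W)^2+\n{\bar U-\la A\bar Z}^2\le\beta_{n,m}.
\]
By Lemma \ref{proj} i), $\ip{w_i}{y-z_{i+1}}\le0$. Therefore
\[
\ip{\bar W}{y-\bar Y}\le\frac1m\sum_i\ip{\bar W-w_i}{y-z_{i+1}}\le d\,\sigma(W)\le d\sqrt{\beta_{n,m}}.
\]
Finally, the distance from $\bar W=\bar X-\bar U-\bar Y$ to $x_n-\la A\bar Y-\bar Y$ is at most
\[
\n{x_n-\bar X}+\sqrt{\beta_{n,m}}+\n{\bar Y-\bar Z}.
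\]
Since $\n{y-\bar Y}\le d$, this gives \eqref{key}.
\end{proof}

\begin{theorem}\label{endpoint}
Assume (C1)--(C3). Let $C$ have diameter at most $d<\infty$, and let $0<\la\le1/L$. Then the sets of Algorithm \ref{algav} contain $S$, and $(x_n)$ converges strongly to $P_Sx_0$.
\end{theorem}

\begin{proof}
For $w\in S$ we have $\ip{Ay_n}{w-y_n}\le0$, so \eqref{key} gives $S\subseteq C_n$. By Lemma \ref{haug}, $(x_n)$ is bounded and $x_{n+1}-x_n\to0$.

Fix $m$ and let $n\to\infty$. Then $\sigma(X)\to0$, $x_n-\bar X\to0$, and $\n{\bar Y-\bar Z}\le d/m$. Denote by $v_n\in[0,d^2]$ the value of $\sigma(Z)^2$ at step $n$. Then $\sigma(Y)^2=v_{n+1}$, and so
\[
0\le\beta_{n,m}=v_n-v_{n+1}+o(1).
\]
Since $(v_n)$ is bounded, $\liminf_n\beta_{n,m}=0$. Thus $\liminf_n\delta_n\le d/m$ for every $m$, and $\delta_n\to0$ along a subsequence.

From $x_{n+1}\in C_n$ we get
\[
\n{x_n-y_n}^2\le\n{x_n-y_n}\,\n{x_n-x_{n+1}}+d\,\delta_n,
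\]
so $x_n-y_n\to0$ along the same subsequence. By (C2) and \eqref{key},
\[
\la\ip{Ay}{y-y_n}\ge-d\n{x_n-y_n}-d\,\delta_n\qquad\forall y\in C.
\]
As $y_n\in C$, Lemma \ref{minty} shows that any weak cluster point of this subsequence of $(x_n)$ lies in $S$. By Lemma \ref{haug}, the whole sequence converges strongly to $P_Sx_0$.
\end{proof}

\end{document}
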